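# Double Covers and Box-Half-Mengerian Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen, and Zang showed that equitably subpartitionable (ESP) hypergraphs are box-Mengerian. They also introduced two related properties, PESP and QESP, each of which makes a hypergraph box-half-Mengerian. We ask whether these half-integral properties can be derived from the integral one. We prove that every hypergraph with an ESP double cover is PESP, and that PESP and QESP are both equivalent to an analogue of Petersen's 2-factor theorem. It follows that the edge sets of $T$-paths, and the isolating cuts, of a connected graph form PESP hypergraphs. The circuit hypergraph of a matroid is PESP if and only if it has an ESP double cover, if and only if the matroid is series-parallel. It is box-half-Mengerian if and only if each component of the matroid is series-parallel or comes from a subdivision of $K_4$. Thus box-half-Mengerian hypergraphs need not be PESP. We also exhibit a PESP hypergraph with no ESP double cover.

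**MSC subject classification.** 90C10, 90C27, 90C57.

**Key words.** Hypergraph, double cover, matroid, box-total dual half-integrality, $T$-path.

## 1 Introduction

Half-integrality of a packing problem is often explained by an integral problem of twice the size. The purpose of this paper is to carry this explanation over to the equitable subpartition method.

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with nonempty edges, and let $A$ be its $\mathcal E$–$V$ incidence matrix. Consider the duality equation

$$\min\{w^Tx: Ax\ge \mathbf 1,\ x\ge 0,\ u\ge x\ge l\}=\max\{\alpha^T\mathbf 1+\beta^Tl-\gamma^Tu: A^T\alpha+\beta-\gamma\le w,\ \alpha,\beta,\gamma\ge0\}, \tag{1.1}$$

where $w$ is integral, $l$ and $u$ are rational, and entries of $u$ may be $+\infty$. The hypergraph is *box-Mengerian* (resp. *box-half-Mengerian*) if the maximum has an integral (resp. half-integral) optimal solution whenever it is finite.

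A *collection* is a multiset, and unions of collections add multiplicities. For a collection $\Lambda$ of edges, the *load* $d_\Lambda(v)$ is the number of members containing $v$. A collection $\Pi$ *dominates* $\Lambda$ if $|\Pi|\ge|\Lambda|$ and $d_\Pi\le d_\Lambda$. A *subpartition* of $\Lambda$ is a pair $(\Lambda_1,\Lambda_2)$ of edge collections whose union dominates $\Lambda$; it may use edges outside $\Lambda$. It is

- *equitable* if $d_{\Lambda_i}(v)\le\lceil d_\Lambda(v)/2\rceil$ for all $i$ and $v$;
- *pseudo-equitable* if $d_{\Lambda_i}(v)\le2\lceil d_\Lambda(v)/4\rceil$ and $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|\le2$ for all $i$ and $v$;
- *quasi-equitable* if the same two inequalities hold, the second being required only where $d_{\Lambda_1\cup\Lambda_2}(v)=d_\Lambda(v)$.

The hypergraph is ESP, PESP, or QESP if every edge collection has a subpartition of the respective kind. The first property is due to Ding and Zang [6]. The other two are due to Chen, Chen, and Zang, who proved the following.

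**Theorem 1.1** [2] *ESP hypergraphs are box-Mengerian. PESP hypergraphs and QESP hypergraphs are box-half-Mengerian.*

In [2] the integral and half-integral methods are developed side by side. Two PESP classes are obtained there: graphs, by an Euler tour, and star hypergraphs of graphs, by a calculation modulo four. Both classes become ESP when the graph is replaced by its bipartite double. Is this the reason they are PESP, and does the same passage work for every ESP hypergraph?

To make the question precise, take two copies $v^+,v^-$ of each $v\in V$, and let $\sigma$ interchange them. A *lift* of an edge $U$ is a set consisting of one copy of each vertex of $U$. A *double cover* of $\mathcal H$ is a hypergraph on these $2|V|$ vertices whose edges are lifts of edges of $\mathcal H$, which contains at least one lift of each edge, and which is invariant under $\sigma$. An edge may have more than two lifts in the cover. Our main result answers the question affirmatively.

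**Theorem 1.2** *Every hypergraph with an ESP double cover is PESP.*

**Corollary 1.3** *Let $A=A'+A''$, where all three are $0$–$1$ matrices. If $\begin{pmatrix}A'&A''\\A''&A'\end{pmatrix}$ is totally unimodular, then the nonzero rows of $A$ define a PESP hypergraph, and so do the nonzero columns.*

Doubling is a classical device; see Nemhauser and Trotter [12] for vertex covers, and Goldberg and Karzanov [8] for skew-symmetric flows. It gives half-integral optima at once, by averaging over the two sheets. Averaging does not, however, divide a given integral packing into two integral packings, which is what PESP demands. For graphs this division is done with Euler tours. Theorem 1.2 shows that neither a graph structure nor total unimodularity is needed.

The QESP property was proposed in [2] as a generalization of PESP. The two turn out to coincide, and they allow any number of parts.

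**Theorem 1.4** *For a hypergraph $\mathcal H$, the following statements are equivalent:*

*(i) $\mathcal H$ is PESP;*

*(ii) $\mathcal H$ is QESP; and*

*(iii) for every $r\ge1$, every edge collection is dominated by a union $\Lambda_1\cup\dots\cup\Lambda_r$ such that, for each vertex $v$, the $r$ loads $d_{\Lambda_i}(v)$ lie in a common interval $[2j,2j+2]$ with $j\in\mathbb Z$.*

In particular, a packing for capacities $2rw$ in a PESP hypergraph can be replaced by $r$ packings for capacities $2w$, with no loss in total size. Applied to a $2r$-regular graph with a private vertex added to each edge, Corollary 1.3 and (iii) give Petersen's decomposition into 2-factors.

Neither Theorem 1.2 nor the half-integral part of Theorem 1.1 can be reversed.

**Theorem 1.5** *(i) There is a PESP hypergraph with seven vertices and five edges that has no ESP double cover.*

*(ii) The edge sets of the cycles of $K_4$ form a box-half-Mengerian hypergraph that is neither PESP nor QESP.*

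The closest earlier result on necessity is due to Lancini and Pisanu [10], who constructed box-TDI parallelotopes with no ESP description. We do not decide here whether every box-Mengerian hypergraph is ESP.

These theorems are proved in Section 2. In Section 3 we apply them to paths in trees, isolating cuts, and $T$-paths. We also determine, by excluded minors, the matroids whose circuit hypergraphs have an ESP double cover, are PESP, or are box-half-Mengerian.

## 2 Proofs

Following [2], call $\Lambda$ *atomic* if every collection dominating it has the same size and loads. Every collection is dominated by an atomic one [2, Lemma 2.2], and subcollections of atomic collections are atomic. If $\Lambda$ dominates $\Omega$, then an equitable or pseudo-equitable subpartition of $\Lambda$ is also one of $\Omega$. So ESP and PESP need only be checked on atomic collections.

A *split* of $\Lambda$ is a tuple of edge collections whose union has the same size and loads as $\Lambda$. Every subpartition of an atomic collection is a split. Let $\rho(n)$ denote the distance from $n$ to the nearest multiple of four.

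**Lemma 2.1** *For a split $(\Lambda_1,\Lambda_2)$ of $\Lambda$, the following statements are equivalent:*

*(i) it is pseudo-equitable;*

*(ii) it is quasi-equitable;*

*(iii) $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|\le\rho(d_\Lambda(v))$ for all $v$; and*

*(iv) for each $v$, the two loads lie in a common interval $[2j,2j+2]$ with $j\in\mathbb Z$.*

**Proof.** Each statement says that the two loads are equal when $4\mid d_\Lambda(v)$, differ by one when $d_\Lambda(v)$ is odd, and differ by at most two otherwise. ∎

**Lemma 2.2** *Let $\Lambda$ be atomic in $\mathcal H$. Suppose its members are edges of a PESP hypergraph $\mathcal H'$ on $V$, each of whose edges contains an edge of $\mathcal H$. Then $\Lambda$ has a pseudo-equitable subpartition in $\mathcal H$.*

**Proof.** Take one in $\mathcal H'$, and replace each member by an edge of $\mathcal H$ inside it. The result dominates $\Lambda$, so by atomicity no member has become smaller. ∎

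**Proof of Theorem 1.2.** Let $\tilde{\mathcal H}$ be an ESP double cover of $\mathcal H$, let $\Lambda$ be atomic in $\mathcal H$, and write $d=d_\Lambda$. Call an edge collection $\Gamma$ of $\tilde{\mathcal H}$ *admissible* if

$$|\Gamma|=|\Lambda|\quad\text{and}\quad d_\Gamma(v^+)+d_\Gamma(v^-)=d(v)\ \text{ for all }v\in V.$$

Lifting the members of $\Lambda$ arbitrarily gives such a collection. Observe that

(1) every admissible $\Gamma$ is atomic.

Indeed, a collection dominating $\Gamma$ projects to one dominating $\Lambda$, so all the inequalities involved are equalities.

Call $v$ *bad* for $\Gamma$ if $4\mid d(v)$ and $d_\Gamma(v^+)$ is odd. Choose an admissible $\Gamma$ with the fewest bad vertices, and let $(\Gamma_1,\Gamma_2)$ be an equitable subpartition of it. Put $\eta=d_{\Gamma_1}-d_{\Gamma_2}$. By (1) this subpartition is a split, so

(2) $\eta$ is $0$ where $d_\Gamma$ is even, and $\pm1$ where $d_\Gamma$ is odd.

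We claim that

(3) $\eta(v^+)+\eta(v^-)=0$ whenever $4\mid d(v)$.

To see this, move the second part to the opposite sheet, and set $\Gamma'=\Gamma_1\cup\sigma(\Gamma_2)$. This collection is admissible, and

$$d_{\Gamma'}(v^+)=d_{\Gamma_1}(v^+)+d_{\Gamma_2}(v^-)=\tfrac12\big(d(v)+\eta(v^+)-\eta(v^-)\big).$$

Hence no vertex with $\eta(v^+)=\eta(v^-)$ is bad for $\Gamma'$. Suppose $4\mid d(v)$. If $v$ is not bad for $\Gamma$, then $\eta(v^+)=\eta(v^-)=0$ by (2). So (3) holds at $v$, and $v$ is not bad for $\Gamma'$. Thus $\Gamma'$ has no new bad vertex. By the choice of $\Gamma$, every vertex $v$ that is bad for $\Gamma$ remains bad, which gives $\eta(v^+)\ne\eta(v^-)$. Both numbers are $\pm1$ by (2), so (3) follows.

Let $\Lambda_i$ be the projection of $\Gamma_i$. Then $(\Lambda_1,\Lambda_2)$ is a split of $\Lambda$, and its loads at $v$ differ by $\eta(v^+)+\eta(v^-)$. By (2) and (3), this number has absolute value at most $\rho(d(v))$. Lemma 2.1 completes the proof. ∎

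**Proof of Corollary 1.3.** The block matrix and its transpose describe double covers of the two hypergraphs. Both covers are ESP by the Ghouila-Houri theorem [14, Theorem 19.3]. ∎

**Proof of Theorem 1.4.** Lemma 2.1, applied to atomic collections, gives (i)⇔(ii). Applied to $\Lambda_1\cup\Lambda_2$, it gives (iii)⇒(i). For (i)⇒(iii) we use pairwise rebalancing, a standard device that is applied to ESP in [10, Lemma 3].

Let $g$ be the convex function that equals $n^2$ at each even integer $n$ and is linear between consecutive even integers. Then $g(a)+g(b)\ge2g((a+b)/2)$, with equality exactly when $a$ and $b$ lie in a common interval $[2j,2j+2]$.

Given an atomic $\Lambda$, choose a split $(\Lambda_1,\dots,\Lambda_r)$ minimizing $\sum_{i,v}g(d_{\Lambda_i}(v))$; empty parts are allowed. The union of any two parts is atomic, so it has a pseudo-equitable split. By Lemma 2.1, that split attains the above lower bound at every vertex. By minimality, the two original parts attain it too. Hence the largest and smallest of the $r$ loads at any vertex lie in a common interval. ∎

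The next three lemmas together prove Theorem 1.5.

**Lemma 2.3** *The hypergraph with edges*

$$T_1=\{p,a,b\},\quad T_2=\{a,c,b'\},\quad T_3=\{b,c,a'\},\quad T_4=\{p',a',b'\},\quad Q=\{b,c,b'\}$$

*is PESP and has no ESP double cover.*

**Proof.** Interchanging $p,a,b$ with $p',a',b'$ is an automorphism. Consider a collection in which $Q,T_1,\dots,T_4$ have multiplicities $y_0,y_1,\dots,y_4$. Its loads are

$$y_1,\quad y_4,\quad y_1+y_2,\quad y_3+y_4,\quad y_0+y_1+y_3,\quad y_0+y_2+y_3,\quad y_0+y_2+y_4.$$

We divide each $y_i$ into $(y_i\pm z_i)/2$, where $z_i\equiv y_i \pmod 2$ and $|z_i|\le\rho(y_i)$. By Lemma 2.1, we need $|F(z)|\le\rho(F(y))$ for each displayed form $F$.

Let $\epsilon(n)=0,1,0,-1$ for $n\equiv0,1,2,3\pmod4$, and note that $|\epsilon(m)+\epsilon(n)|\le\rho(m+n)$. If $y_0$ is even, take

$$z=\big(0,\ \epsilon(y_0+y_1),\ \epsilon(y_0+y_2),\ \epsilon(y_3),\ \epsilon(y_4)\big).$$

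If $y_0$ is odd, take $z_0=-1$. Call the pair $\{y_1,y_2\}$ or $\{y_3,y_4\}$ *mixed* if its residues modulo four are 1 and 3.

- If neither pair is mixed, take $z_i\in\{0,1\}$ for $i=1,\dots,4$.
- If both are mixed, take $z_2=z_3=1$ and $z_1=z_4=-1$.
- Otherwise we may assume that only $\{y_1,y_2\}$ is mixed. For $j=3,4$, take $z_j=2$ if $y_j\equiv2$ and $y_{7-j}\equiv0\pmod4$, and take $z_j\in\{0,1\}$ otherwise. All $y_j$ with $z_j=0$ are then congruent modulo four. Choose $\{z_1,z_2\}=\{1,-1\}$ so that $z_i=1$ whenever $z_j=0$ and $4\mid y_0+y_i+y_j$.

In every case $|F(z)|\le2$, and $F(z)=0$ when $4\mid F(y)$. So the hypergraph is PESP.

Suppose it has an ESP double cover. All edges have size three, so every subpartition of a collection $\Gamma$ in the cover is a split. The five incidence vectors are independent, so the union of the split has the same projection as $\Gamma$. We shall use the following parity observation.

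(1) If $\Gamma$ has load two at each vertex of a set $Z$ of odd size, then every equitable subpartition of $\Gamma$ has a member meeting $Z$ in an odd number of vertices.

This holds because each part has load one throughout $Z$.

Every edge meets $\{a,b,c\}$ in zero or two vertices. Take any lift of $T_1$, any lift of $T_2$, and any lift of $T_3$ or $Q$ in the cover. The product of the six signs they assign to $a,b,c$ is negative. Otherwise, after applying $\sigma$ to some of them, they would agree on $a,b,c$, contradicting (1). Thus the product of the two signs used by each edge does not depend on its lift, and it is the same for $T_3$ and $Q$. The symmetric statement holds for $\{a',b',c\}$. After renaming copies, we obtain:

(2) Each of $T_2,T_3,Q$ has exactly two lifts in the cover, the all-plus and all-minus ones. Each lift of $T_1$ gives opposite signs to $a,b$, and each lift of $T_4$ gives opposite signs to $a',b'$.

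Next,

(3) each of $T_1$ and $T_4$ has exactly two lifts in the cover.

Otherwise, by symmetry, the cover contains both $\{p^+,a^+,b^-\}$ and $\{p^+,a^-,b^+\}$. Let $\Gamma$ consist of these two edges, $T_3^+$, $Q^-$, and a lift of $T_4$ containing $a'^+$ and $b'^-$. Put $Z=\{p^+,b^+,b^-,a'^+,b'^-\}$. Every lift of $T_1,T_3,T_4$, or $Q$ that obeys (2) and avoids the unloaded vertices $p^-,a'^-,b'^+$ meets $Z$ twice. This contradicts (1).

Finally, let $\Gamma$ consist of $T_2^\pm$, $T_3^\pm$, $Q^-$, the lift of $T_1$ containing $a^-,b^+$, and the lift of $T_4$ containing $a'^-,b'^+$. By (2) and (3), the loads at the copies of $p,p'$, then of $a,a'$, and then of $c$ determine $\Gamma$. So every split of $\Gamma$ is a partition. Each member meets $Z=\{c^+,a^-,a'^-,b^+,b^-,b'^+,b'^-\}$ twice, and each vertex of $Z$ has load two. This again contradicts (1). ∎

Name the triangles of $K_4$ as $T_1,\dots,T_4$, and let $ij$ denote the edge common to $T_i$ and $T_j$. Let $Q$ be the quadrilateral $\{13,14,23,24\}$. If $Q,T_1,\dots,T_4$ have weights $y_0,y_1,\dots,y_4$, then the six edges have loads

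$$y_1+y_2,\qquad y_3+y_4,\qquad y_0+y_i+y_j\quad(i=1,2;\ j=3,4). \tag{2.1}$$

These loads determine $y$.

**Lemma 2.4** *The edge sets of the cycles of $K_4$ do not form a PESP hypergraph.*

**Proof.** Let $\Lambda$ be given by $y=(1,1,3,1,3)$. Put $x=1/2$ on the edges $12$ and $34$, and $x=1/4$ elsewhere. The triangles and $Q$ have length one, and the other two quadrilaterals have length $3/2$. If $\Pi$ dominates $\Lambda$, then

$$|\Lambda|=x^Td_\Lambda\ge x^Td_\Pi\ge|\Pi|\ge|\Lambda|.$$

So $\Pi$ has the same loads as $\Lambda$ and uses only cycles of length one. Hence $\Pi=\Lambda$.

A pseudo-equitable subpartition must therefore be a partition. Let $z_i$ be the difference between the two parts of $y_i$. Then $z_0,z_1,z_3\in\{1,-1\}$. The edges $12$ and $34$ have load four, so $z_2=-z_1$ and $z_4=-z_3$. Consequently $z_0=z_i=z_j$ for some $i\le2<j$ with $i\ge 1$. The two loads on $ij$ differ by three, a contradiction. ∎

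**Lemma 2.5** *The edge sets of the cycles of any subdivision of $K_4$ form a box-half-Mengerian hypergraph.*

**Proof.** Consider the eleven linear forms consisting of $y_0,\dots,y_4$ and (2.1). We first show that

(1) if four independent forms vanish at $y\ne0$, then $y$ can be scaled so that all eleven take values in $\{0,\pm1,\pm2\}$.

If $y_0=0$, the vanishing forms also vanish at the sign vector of $y$. So $y$ is proportional to its sign vector, and (1) holds.

Otherwise scale so that $y_0=-1$. The vanishing forms then determine $y_1,\dots,y_4$. Define a graph on $\{1,2,3,4\}$ by joining $i$ and $j$ when the load on $ij$ vanishes. Each component contains an $i$ with $y_i=0$. Indeed, a bipartite component without one would allow an alternating perturbation, while a triangle forces $y_1=y_2=0$ or $y_3=y_4=0$.

If both $\{y_1,y_2\}$ and $\{y_3,y_4\}$ contain a zero, then following the edges of this graph gives $y_1,\dots,y_4\in\{0,1\}$. Otherwise, up to symmetry, $y_1=0$, $y_3=1$, and $y_4\ne0$. Then $(y_1,\dots,y_4)$ is $(0,0,1,1)$, $(0,0,1,-1)$, or $(0,2,1,-1)$. Substitution in (2.1) proves (1).

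Now consider the maximum in (1.1). Two distinct quadrilaterals are dominated by two triangles, so some optimal solution uses at most one quadrilateral, say $Q$. Discard the other two, and take a basic optimal solution of the remaining program. Its part $\alpha=y$ is determined by setting five independent forms equal to integers. By (1), every column of the inverse of this system is half-integral. Hence $y$ is half-integral. Each nonzero entry of $\beta$ or $\gamma$ is the difference between a load and an entry of $w$, so it is half-integral too. ∎

## 3 Applications

Each PESP class below is obtained from Theorem 1.2. The double covers in Sections 3.1 and 3.2 are totally unimodular. Those in Sections 3.3 and 3.4 need not be.

### 3.1 Path hypergraphs

An *EPT hypergraph* has the edges of a tree as vertices, and the edge sets of some paths as edges. For a node $u$ of the tree, define a graph $L_u$ on the tree edges at $u$, joining two when one of the paths uses both. The odd cycles of $L_u$ correspond to the *odd pies* at $u$ in the sense of [2]. The ESP clutters of this kind are characterized in [2, Theorem 3.1]. For PESP, one node may carry arbitrary odd pies.

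**Theorem 3.1** *If all odd pies of an EPT hypergraph are at one node, then the hypergraph and its transpose are PESP.*

When the tree is a star, we recover both PESP classes of [2].

**Proof.** Let $r$ be that node. Every $L_u$ with $u\ne r$ is bipartite. Working away from $r$, orient the tree so that, at each such $u$, one color class of $L_u$ enters $u$ and the other leaves it. Every given path is then consistently directed at its inner nodes other than $r$.

Take a second copy of the tree with the opposite orientation, and identify the two copies of $r$. Each given path lifts to two directed paths of the new tree, which are interchanged when the copies are swapped. Directed paths in an oriented tree have a totally unimodular incidence matrix [14, Section 19.3]. So Corollary 1.3 applies. ∎

### 3.2 Isolating cuts

Let $G$ be a connected graph with a set $T$ of at least two *terminals*. For $s\in T$, an *$s$-set* is a vertex set $X$ with $X\cap T=\{s\}$. The set $\delta(X)$ of edges leaving it is an *isolating cut*.

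**Theorem 3.2** *The isolating cuts form a PESP hypergraph on $E(G)$.*

The case $T=V(G)$ gives star hypergraphs, and the case $|T|=4$ gives the $T$-cuts.

**Proof.** Let $\Lambda$ be a collection of isolating cuts. Consider all collections of $|\Lambda|$ sets, each an $s$-set for some $s$, whose cuts dominate $\Lambda$. Choose one minimizing $\sum|X|$ and, subject to this, maximizing $\sum|X|^2$.

Two sets $X,Y$ for different terminals are disjoint, since otherwise they could be replaced by $X-Y$ and $Y-X$. Two sets for the same terminal are nested, since otherwise they could be replaced by $X\cap Y$ and $X\cup Y$.

Represent each resulting chain by a path with one edge for each distinct set. Join these paths at a common root, with the largest sets next to the root. Map each vertex of $G$ to the far end of the edge representing the smallest set containing it, or to the root if there is none. Then $uv\in\delta(X)$ exactly when the tree path between the images of $u$ and $v$ uses the edge representing $X$.

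Only the root can have degree above two. So the chosen cuts form, up to repeated and isolated vertices, the transpose of a hypergraph as in Theorem 3.1. They have a pseudo-equitable subpartition, and hence so does $\Lambda$. ∎

### 3.3 $T$-paths

A *$T$-path* joins two distinct terminals and has no terminal as an inner vertex. Karzanov [9] proved that the minimum-cost maximum packing of $T$-paths under integral edge capacities has a half-integral optimum. We show that integral packings can moreover be divided as in Theorem 1.4.

**Theorem 3.3** *The edge sets of the $T$-paths of a graph form a PESP hypergraph.*

The proof divides the graph into zones around the terminals, as in [9] and [1], but our zones come from cuts rather than distances. We need the theorem of Lovász and Cherkassky and a standard fact about flows.

**Lemma 3.4** [4, 11] *Let $c$ be nonnegative integral edge capacities with $c(\delta(v))$ even for all $v\notin T$. Then the maximum size of a collection of $T$-paths with loads at most $c$ is $\frac12\sum_{s\in T}\min\{c(\delta(X)):X\text{ is an }s\text{-set}\}$.*

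**Lemma 3.5** *In a digraph with specified sets of sources and sinks, the node sets of the source–sink paths form an ESP hypergraph.*

**Proof.** Replace each node by an arc, and add a super-source, a super-sink, and a return arc. A path collection gives an integral circulation $f$. By total unimodularity, some integral circulation $f_1$ satisfies $\lfloor f/2\rfloor\le f_1\le\lceil f/2\rceil$. Decompose $f_1$ and $f-f_1$ into cycles, and keep those through the return arc. ∎

**Proof of Theorem 3.3.** Let $\Lambda$ be atomic, put $d=d_\Lambda$, and delete the edges of load zero. Let $m_s$ be the number of members having $s$ as an end. For every $s$-set $X$, the number $d(\delta(X))-m_s$ is nonnegative and even. Call $X$ *tight* if it is zero; in particular $\{s\}$ is tight.

(1) There are pairwise disjoint tight $s$-sets $X_s$, $s\in T$, such that every edge of load at least two has an end in their union.

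Every such edge leaves some tight set. Otherwise we could lower its capacity from $d(e)$ to $d(e)-2$, and Lemma 3.4 would still give $|\Lambda|$ paths, contradicting atomicity. By submodularity, the union $Y_s$ of all tight $s$-sets is tight. If $X$ and $Y$ are tight for different terminals, then $X-Y$ is tight, because

$$d(\delta(X-Y))+d(\delta(Y-X))\le d(\delta(X))+d(\delta(Y)).$$

Order $T$ and put $X_s=Y_s-\bigcup_{t<s}Y_t$. This proves (1).

By tightness, a member of $\Lambda$ meeting $X_s$ has $s$ as an end and crosses $\delta(X_s)$ exactly once. A *route* is a member of $\Lambda$ with either of its two directions.

(2) Two routes starting at the same terminal never traverse an edge in opposite directions.

Otherwise, deleting that edge from both and exchanging their final segments gives two walks, each containing a $T$-path. This contradicts atomicity.

Call an oriented edge *$s$-outward* if its tail is in $X_s$ and it is used by a route starting at $s$. A route using such an edge has $s$ as an end. By (2),

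(3) every route using an $s$-outward edge starts at $s$.

Define a digraph $D$ whose nodes are the oriented edges, with an arc from $e$ to $f$ whenever $f$ immediately follows $e$ on some route. Its sources are the oriented edges leaving terminals, and its sinks are those entering terminals. We claim that

(4) each source–sink path $W$ of $D$ is a walk in $G$ between distinct terminals that uses no edge in both directions.

Let $W$ start at $s$. Its first edge is $s$-outward. By (3), it continues along $s$-outward edges until it leaves $X_s$, say along $e$. It cannot stop earlier, since no $s$-outward edge enters $s$.

Take a route $P$ on which $e$ is followed by its successor in $W$, or any route through $e$ if $e$ is last. By (3), $P$ starts at $s$, and so ends at some $t\ne s$. By (1), an edge with no end in any zone lies on only one member of $\Lambda$. So $W$ follows $P$ from $e$ until it enters $X_t$. By (3), applied to reversed routes, it then stays in $X_t$, uses only reversals of $t$-outward edges, and ends at $t$.

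The part of $W$ inside $X_s$, the subpath of $P$, and the part inside $X_t$ have no common edge. By (2), neither the first part nor the last uses an edge in both directions. This proves (4).

Let $\mathcal H'$ consist of the edge sets of these walks. Regard the two orientations of an edge as its two copies. Since the reverse of a route is a route, the source–sink paths of $D$ form a double cover of $\mathcal H'$. This cover is ESP by Lemma 3.5, so $\mathcal H'$ is PESP by Theorem 1.2. The members of $\Lambda$ are edges of $\mathcal H'$, and every edge of $\mathcal H'$ contains a $T$-path. Lemma 2.2 completes the proof. ∎

Babenko and Karzanov [1] extended minimum-cost half-integrality to vertex capacities. Theorem 3.3 has no such extension.

To see this, take terminals $s_i,p_i,q_i$ for $i=1,2,3$. Join $p_i$ to $q_i$ by an edge, and join $s_i$ to each of them by a path with one new inner vertex. Add a vertex $v$ adjacent to $s_1,s_2,s_3$. Let $\Lambda$ contain the vertex set of each path $p_iq_i$ three times, and that of every other $T$-path once. Each terminal has load four, so each part of a pseudo-equitable subpartition would use each terminal exactly twice.

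Comparing loads at $p_i$ and $q_i$ shows that each part uses the edge $s_iv$ an even number of times. The new inner vertices have load one, so the two parts together use each $s_iv$ at least twice. Since $v$ has load three, each of the three paths through $v$ occurs once, and by parity all three lie in one part. That part has load $3>2\lceil3/4\rceil$ at $v$, a contradiction.

### 3.4 Matroid circuits

Let $\mathcal C(M)$ be the hypergraph of circuits of a matroid $M$; see Oxley [13] for terminology. Call $M$ *series-parallel* if it has no $U_{2,4}$- or $M(K_4)$-minor. Every nonempty matroid of this kind has a loop, a coloop, a series pair, or a parallel pair [13]. Let $K_4^+$ be $K_4$ with one edge doubled.

Ding and Zang [7] characterized the matroids for which the circuit system, without box constraints, is totally dual half-integral. A theorem of Chen, Ding, and Zang [3] on cuts implies, by planar duality, that $\mathcal C(M)$ is box-half-Mengerian when $M$ is series-parallel. We obtain two complete characterizations.

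**Theorem 3.6** *For a matroid $M$, the following statements are equivalent:*

*(i) $M$ is series-parallel;*

*(ii) $\mathcal C(M)$ has an ESP double cover; and*

*(iii) $\mathcal C(M)$ is PESP.*

**Theorem 3.7** *For a matroid $M$, the following statements are equivalent:*

*(i) $M$ has no minor isomorphic to $U_{2,4}$, $F_7$, $F_7^*$, or $M(K_4^+)$;*

*(ii) each component of $M$ is series-parallel or is the cycle matroid of a subdivision of $K_4$; and*

*(iii) $\mathcal C(M)$ is box-half-Mengerian.*

The cover constructed below consists of the two orientations of each cycle. The integrality of its covering polyhedron is, in dual form, a theorem of Chopra [5]. We need the stronger ESP property, which rests on the following lemma.

**Lemma 3.8** *For integers $n_1,\dots,n_6$, indexed cyclically, there are $z_i\in\{0,\pm1\}$ with $z_i\equiv n_i\pmod2$ such that the sums $s_i=z_i+z_{i+1}$ satisfy $|s_i|\le1$ and $s_is_{i+3}\ge0$.*

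**Proof.** If all $n_i$ are odd, alternate the signs. If every maximal run of odd entries has odd length, alternate along each run starting with $+1$; then all $s_i\in\{0,1\}$. Up to rotation and reflection, four parity patterns remain. They are settled by

$$(1,-1,0,0,0,0),\quad(1,-1,1,-1,0,0),\quad(1,-1,0,1,0,0),\quad(1,-1,0,1,-1,0).\qquad∎$$

**Proof of Theorem 3.6.** Theorem 1.2 gives (ii)⇒(iii).

For (iii)⇒(i), note that PESP passes to minors of $M$. Deletion is immediate. If $e$ is not a loop, the sets $C-\{e\}$, for circuits $C$ of $M$, form a PESP hypergraph, and Lemma 2.2 transfers the property to $M/e$. Lemma 2.4 now excludes $M(K_4)$. Theorem 1.1 excludes $U_{2,4}$, whose fractional packing number under unit capacities is $4/3$.

For (i)⇒(ii), we construct by induction on $|E(M)|$ a double cover with the following property, which implies ESP.

(1) Every atomic collection has a split $(\Gamma_1,\Gamma_2)$ for which $\eta=d_{\Gamma_1}-d_{\Gamma_2}$ satisfies $|\eta|\le1$ and $\eta(e^+)\eta(e^-)\ge0$ for all $e\in E(M)$.

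The empty matroid and coloops are trivial. For a loop $e$, add the edges $\{e^+\}$ and $\{e^-\}$ to the cover for $M\backslash e$, and put any surplus copies of them in the first part. For a series pair $\{e,f\}$, take the cover for $M/f$ and add $f^\pm$ to each edge containing $e^\pm$.

Let $\{e,f\}$ be a parallel pair. Start with the cover for $M\backslash f$. For each edge containing $e^\pm$, add the edge obtained by replacing $e^\pm$ with $f^\pm$. Also add $\{e^+,f^-\}$ and $\{e^-,f^+\}$. This is a double cover of $\mathcal C(M)$.

Let $\Gamma$ be atomic in it, containing the last two edges $c^+$ and $c^-$ times, respectively. Among its other members, let $a^\pm$ contain $e^\pm$ and let $b^\pm$ contain $f^\pm$. Form $\Gamma'$ from these other members by changing $f^\pm$ to $e^\pm$. Then $\Gamma'$ is atomic in the smaller cover. Indeed, any collection dominating $\Gamma'$ yields one dominating $\Gamma$, by changing at most $b^\pm$ occurrences of $e^\pm$ back to $f^\pm$ and restoring the omitted members. So $\Gamma'$ has a split $(\Gamma_1',\Gamma_2')$ as in (1), with difference $\eta'$.

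Apply Lemma 3.8 to

$$(n_1,\dots,n_6)=(a^+,c^+,b^-,a^-,c^-,b^+).$$

The sums of consecutive entries are, in order,

$$d_\Gamma(e^+),\quad d_\Gamma(f^-),\quad d_{\Gamma'}(e^-),\quad d_\Gamma(e^-),\quad d_\Gamma(f^+),\quad d_{\Gamma'}(e^+).$$

The pairs $(s_6,s_3)$ and $(\eta'(e^+),\eta'(e^-))$ lie in $\{0,\pm1\}^2$, have the same parities, and have nonnegative products. After negating $z$ if necessary, they are equal.

Allot $(n_i+z_i)/2$ of each $n_i$ to the first part and the rest to the second. In each $\Gamma_j'$, change $e^\pm$ to $f^\pm$ in the allotted number of members, and add the allotted copies of $\{e^+,f^-\}$ and $\{e^-,f^+\}$. The result is a split of $\Gamma$. Its differences at $e^+,e^-$ are $s_1,s_4$, those at $f^-,f^+$ are $s_2,s_5$, and all others are unchanged. So (1) holds. ∎

**Proof of Theorem 3.7.** The programs in (1.1) decompose over the components of $M$. So (ii)⇒(iii) follows from Theorems 3.6 and 1.1 and Lemma 2.5.

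For (iii)⇒(i), note that (iii) passes to minors. To delete $e$, fix $x(e)=1$ and $w(e)=0$, and discard the dual variables involving $e$; their total contribution to the objective is at most zero. To contract a non-loop $e$, fix $x(e)=0$ and $w(e)=0$, and replace each circuit $C$ in the dual solution by a circuit of $M/e$ inside $C-\{e\}$.

Under unit capacities, the fractional packing numbers of $U_{2,4}$, $F_7$, and $F_7^*$ are $4/3$, $7/3$, and $7/4$. Each is certified by a constant $x$ and by equal weights on the smallest circuits. None is half-integral.

In $K_4^+$, let $abc$ be a triangle, let $a',b',c'$ be the respective opposite edges, and let $\bar a$ be parallel to $a$. Take $l=0$. On $b',c'$ put $w=0$ and $u=1/3$, and elsewhere put $w=1$ and $u=+\infty$. A feasible primal solution is

$$x(a)=x(\bar a)=\tfrac12,\quad x(b)=x(c)=\tfrac14,\quad x(a')=\tfrac5{12},\quad x(b')=x(c')=\tfrac13.$$

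A feasible dual solution gives weight $3/4$ to $a\bar a$, weight $1/4$ to each of $abc$ and $\bar abc$, and weight $1/2$ to each of $a'bc'$ and $a'b'c$, with $\gamma(b')=\gamma(c')=1/2$. Both have value $23/12$. Every half-integral dual solution has value in $\frac16\mathbb Z$, so none is optimal. This proves (i).

For (i)⇒(ii), we may assume that $M$ is connected and not series-parallel. Then $M$ is binary and has an $M(K_4)$-minor. Contract elements of series pairs until none is left. The resulting matroid $N$ is connected and still has an $M(K_4)$-minor. It suffices to show that $N\cong M(K_4)$.

Suppose $N$ is not 3-connected. Then it is the 2-sum, along an element $p$, of connected binary matroids $N_1,N_2$ with at least three elements each. One of them, say $N_1$, has an $M(K_4)$-minor [13, Section 8.3]. By Seymour [15], a connected binary matroid with an $M(K_4)$-minor has one using any prescribed element, so we may take this minor to use $p$. As $N$ has no series pair, $N_2$ is not a circuit. Hence $p$ lies in a cocircuit of $N_2$ of size at least three, and $N_2$ has a $U_{1,3}$-minor using $p$. The 2-sum of these two minors is an $M(K_4^+)$-minor of $N$, a contradiction.

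So $N$ is 3-connected. Suppose it has at least seven elements. By Tutte's wheels-and-whirls theorem [13], a nonempty 3-connected matroid other than a wheel or whirl has an element whose deletion or contraction is 3-connected. Whirls are not binary. Thus $N$ has as a minor either a wheel with at least four spokes, or a 3-connected binary matroid on seven elements. The former has an $M(K_4^+)$-minor. The latter is simple and cosimple with rank or corank three, so it is $F_7$ or $F_7^*$. Both contradict (i). Hence $N\cong M(K_4)$. ∎

## References

[1] M.A. Babenko and A.V. Karzanov, Min-cost multiflows in node-capacitated undirected networks, arXiv:1001.0125.

[2] X. Chen, Z. Chen, and W. Zang, A unified approach to box-Mengerian hypergraphs, *Math. Oper. Res.* **35** (2010), 655–668.

[3] X. Chen, G. Ding, and W. Zang, The box-TDI system associated with 2-edge connected spanning subgraphs, *Discrete Appl. Math.* **157** (2009), 118–125.

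[4] B.V. Cherkassky, A solution of a problem on multicommodity flows in a network (in Russian), *Ekonom. i Mat. Metody* **13** (1977), 143–151.

[5] S. Chopra, The equivalent subgraph and directed cut polyhedra on series-parallel graphs, *SIAM J. Discrete Math.* **5** (1992), 475–490.

[6] G. Ding and W. Zang, Packing cycles in graphs, *J. Combin. Theory Ser. B* **86** (2002), 381–407.

[7] G. Ding and W. Zang, Packing circuits in matroids, *Math. Program. Ser. A* **119** (2009), 137–168.

[8] A.V. Goldberg and A.V. Karzanov, Maximum skew-symmetric flows and matchings, *Math. Program.* **100** (2004), 537–568.

[9] A.V. Karzanov, Minimum cost multiflows in undirected networks, *Math. Program.* **66** (1994), 313–325.

[10] E. Lancini and F. Pisanu, Polyhedra admitting equitably subpartitionable descriptions, arXiv:2610.13244.

[11] L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Math. Acad. Sci. Hungar.* **28** (1976), 129–138.

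[12] G.L. Nemhauser and L.E. Trotter, Vertex packings: structural properties and algorithms, *Math. Program.* **8** (1975), 232–248.

[13] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, Oxford, 2011.

[14] A. Schrijver, *Theory of Linear and Integer Programming*, John Wiley & Sons, New York, 1986.

[15] P.D. Seymour, A note on the production of matroid minors, *J. Combin. Theory Ser. B* **22** (1977), 289–295.
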